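# Optimal approximation of the multivariate extremal index function by $M_4$ processes

Claude

*Autonomous unpublished manuscript*

Multivariate extremal index functions can be approximated by those of multivariate maxima of moving maxima ($M_4$) processes. We determine how large these models must be. In fixed dimension $d$, the worst-case uniform error with $L$ signature patterns has exact order $L^{-d/(d-1)}$. When $L$ lies between $d$ and a fixed power of $d$, it has exact order $\sqrt{d/L}$. No smoothness condition or mixing rate is required. The same rates govern the approximation of multivariate extreme value distributions by max-linear models, and the first rate can be improved for a given distribution if and only if its spectral measure is singular. As an application, we find the number of patterns that an $M_4$ fit needs in order to converge as fast as the nonparametric blocks estimators.

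## 1. Introduction

A risk manager who has measured how the large losses of several assets cluster in time will usually want a model that reproduces this clustering and can be simulated. The multivariate extremal index function [15] is the standard measurement, and the $M_4$ processes of Smith and Weissman [21] are the standard models. This paper is about the cost of passing from the former to the latter.

Let $(X_t)_{t\ge1}$ be strictly stationary in $\mathbb R^d$, $d\ge2$, and let $M_n$ be the componentwise maximum of $X_1,\dots,X_n$. Suppose that there are thresholds $u_n(\tau)=(u_{n,i}(\tau_i))_{i\le d}$ such that, for all $\tau\in(0,\infty)^d$,

$$nP(X_{1,i}>u_{n,i}(\tau_i))\to\tau_i,\qquad i=1,\dots,d,\tag{1.1}$$

$$nP(X_1\not\le u_n(\tau))\to\tilde\ell(\tau),\qquad P(M_n\le u_n(\tau))\to e^{-\ell(\tau)}.\tag{1.2}$$

The function $\tilde\ell$ is homogeneous of degree one and lies between $\max_i\tau_i$ and $\sum_i\tau_i$. We assume that $\ell$ is also homogeneous of degree one, as it is under the usual $D(u_n(\tau))$-condition (see [18], Section 1). We call $(\ell,\tilde\ell)$ an *extremal pair*. The *multivariate extremal index function* is $\theta=\ell/\tilde\ell$.

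Extending work of Deheuvels [8], Smith and Weissman [21] proved that, for a wide class of sequences, $\theta$ is a limit of extremal index functions of $M_4$ processes. Their result does not bound the size of the model. For this reason, Robert [18] regarded estimation through $M_4$ processes as infeasible and developed nonparametric estimators instead. These estimators do not provide a model, and they need not satisfy the constraints on $\theta$ studied in [9, 10]. The corresponding approximation for independent observations is by max-linear models, whose denseness is treated in [11].

General methods give some rates. With $L$ factors, partitioning the simplex gives the error $L^{-1/(d-1)}$, sampling gives $L^{-1/2}$, and discrepancy bounds for boxes [1] give $L^{-1}$ up to logarithms. In large dimension, the sparsification theorem of [12] gives $\sqrt{d/L}$ up to logarithms. Geometrically, the problem concerns the max-zonoids of [14]. For ordinary zonoids in $\mathbb R^d$, the optimal rate is $L^{-1/2-3/(2(d-1))}$ [7, 13, 20].

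We find the exact orders for $\theta$. Accuracy $\varepsilon$ costs $\varepsilon^{-1+1/d}$ patterns in fixed dimension, so the exponent is smaller than one for every $d$. It costs $d/\varepsilon^2$ patterns in large dimension.

Section 2 recalls $M_4$ processes and Section 3 defines the approximation errors. The main results are stated in Section 4, applied to estimation in Section 5 and proved in Section 6. Section 7 lists what remains open.

## 2. The multivariate extremal index of $M_4$ processes

For $a,\tau\in[0,\infty)^d$, put $f_\tau(a)=\max_i\tau_ia_i$. A function $\tau\mapsto\sum_{j=1}^mf_\tau(a_j)$ is *max-linear with $m$ factors*. A *stable tail dependence function* has the form $\ell_0(\tau)=\int f_\tau\,d\mu$, where the *spectral measure* $\mu$ lives on the unit simplex $\mathbb S$ and satisfies $\int a_i\,\mu(da)=1$ for each $i$. The functions $\exp(-\ell_0(1/x_1,\dots,1/x_d))$ are the extreme value distributions with unit Fréchet margins.

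A *pattern* is a summable sequence $(a_k)_{k\in\mathbb Z}$ in $[0,\infty)^d$. To an array $a=(a_{l,k})$ of $L$ patterns we attach

$$\ell_a(\tau)=\sum_{l=1}^Lf_\tau\Big(\bigvee_ka_{l,k}\Big),\qquad\tilde\ell_a(\tau)=\sum_{l=1}^L\sum_kf_\tau(a_{l,k}),\tag{2.1}$$

where $\bigvee$ is the componentwise maximum. Both functions are nondecreasing, homogeneous and subadditive. The array is *normalized* if $\tilde\ell_a(e_i)=1$ for every unit vector $e_i$. In that case, (2.1) is the extremal pair of the $M_4$ process

$$X_{t,i}=\max_{l\le L}\max_ka_{l,k,i}Z_{l,t-k},$$

where the $Z_{l,t}$ are independent unit Fréchet variables [21]. We write $\theta_a=\ell_a/\tilde\ell_a$.

Call a pattern *simple* if it has at most $d$ nonzero terms or if all its nonzero terms are equal. Its contribution to (2.1) is then described by at most $d^2$ numbers.

**Proposition 2.1.** *Every extremal pair extends continuously to $[0,\infty)^d$ and is the uniform limit on $[0,1]^d$ of pairs (2.1) built from finitely many simple patterns.*

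This is a qualitative statement of the kind obtained in [21]; see also the description of clusters in [3]. Appendix A gives a proof under our assumptions.

***Example 2.1.*** Let $(Y_t)$ be i.i.d. with the extreme value distribution given by $\ell_0$. Then $\ell=\tilde\ell=\ell_0$. If $\ell_0$ is max-linear, this is an $M_4$ process whose patterns have one term.

***Example 2.2.*** Stagger the components of the same sequence by putting $X_{t,i}=Y_{t+i,i}$. This sequence is $(d-1)$-dependent and each $X_t$ has independent components. The shifts change $P(M_n\le u_n(\tau))$ by $O(1/n)$. Hence

$$\theta(\tau)=\frac{\ell_0(\tau)}{\tau_1+\dots+\tau_d}.\tag{2.2}$$

## 3. Defining the approximation errors

Let $\|\cdot\|$ denote the supremum norm on $[0,\infty)^d\setminus\{0\}$. The worst-case error with $L$ patterns is

$$E_d(L)=\sup_\theta\inf_a\|\theta_a-\theta\|.$$

Here $\theta$ ranges over all multivariate extremal index functions in dimension $d$, and $a$ over all normalized arrays of at most $L$ patterns. Our lower bounds will hold for patterns of any length, while our upper bounds will use only simple patterns.

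For a stable tail dependence function $\ell_0$, we also put

$$e_L(\ell_0)=\inf\|\ell'/\ell_0-1\|,$$

where $\ell'$ ranges over the max-linear stable tail dependence functions with at most $L$ factors.

## 4. Main results

**Theorem 4.1.** *There are an absolute constant $C$ and positive constants $C_d$, $c_d$, $c'_r$, depending only on their subscripts, with the following properties. Put*

$$\varepsilon_d(L)=\min\Big\{C_dL^{-d/(d-1)},\ C\sqrt{d/L}\Big\}.$$

(i) *For every extremal pair and every $L\ge1$, there is a normalized array of at most $L$ simple patterns such that*

$$\|\theta_a-\theta\|\le\varepsilon_d(L),\qquad\|\tilde\ell_a/\tilde\ell-1\|\le\varepsilon_d(L).$$

*If $\inf\theta>0$, we may also require $\|\theta_a/\theta-1\|\le\varepsilon_d(L)$.*

(ii) *For every $L\ge1$, we have $E_d(L)\ge c_dL^{-d/(d-1)}$.*

(iii) *For every integer $r\ge1$ and $d\le L\le d^r$, we have $E_d(L)\ge c'_r\sqrt{d/L}$.*

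For max-linear approximation, we can also say which individual distributions attain the worst rate.

**Theorem 4.2.** *Every stable tail dependence function satisfies $e_L(\ell_0)\le\varepsilon_d(L)$. If its spectral measure is singular with respect to Lebesgue measure on $\mathbb S$, then $L^{d/(d-1)}e_L(\ell_0)\to0$. Otherwise,*

$$\inf_{L\ge1}L^{d/(d-1)}e_L(\ell_0)>0.$$

***Example 2.1 (continued).*** The error has exact order $L^{-d/(d-1)}$ for every model with a spectral density. This includes the nondegenerate logistic and Hüsler–Reiss models.

***Example 2.2 (continued).*** We shall obtain (ii) from the single process given by

$$\ell_0(\tau)=E\max_i\tau_iW_i,\qquad W_1,\dots,W_d\text{ independent and uniform on }[1/2,3/2].\tag{4.1}$$

## 5. Application to estimation

Suppose that an estimator based on $k_n\to\infty$ blocks satisfies

$$\|\hat\theta_n-\theta\|=O_P(k_n^{-1/2}).\tag{5.1}$$

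For continuous margins, this holds for the first estimator of [18], with normalizing function $2\max_i\tau_i$, under Conditions (C1), (C2) and (C3)(i) of that paper. Indeed, by Theorem 6.1 there and (C3)(i), the two block averages with true thresholds converge to $e^{-\ell}$ and $\tilde\ell$ at this rate, uniformly on $[0,1]^d$. Estimating the thresholds amounts to inverting the marginal averages, which moves the argument by $O_P(k_n^{-1/2})$ uniformly on $[0,1/2]^d$. Both limits are Lipschitz, so (5.1) follows.

Among normalized arrays of at most $L_n$ simple patterns, choose one that minimizes $\|\theta_a-\hat\theta_n\|$ to within $k_n^{-1/2}$, and call its extremal index function $\check\theta_n$. Restricting to rational entries makes the choice measurable. By construction, $\check\theta_n$ is the extremal index function of an explicit stationary process.

**Corollary 5.1.** *If (5.1) holds and $L_n\ge k_n^{(d-1)/(2d)}$, then $\|\check\theta_n-\theta\|=O_P(k_n^{-1/2})$. If $L_n=o(k_n^{(d-1)/(2d)})$ and $\theta$ is given by (2.2) and (4.1), then $\sqrt{k_n}\,\|\theta_{a_n}-\theta\|\to\infty$ for all normalized arrays $a_n$ of at most $L_n$ patterns, however they are fitted.*

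**Proof.** Theorem 4.1(i) gives $\|\check\theta_n-\theta\|\le2\|\hat\theta_n-\theta\|+\varepsilon_d(L_n)+k_n^{-1/2}$. The second assertion follows from the bound in Theorem 4.1(ii), which is proved for this $\theta$. □

Thus a bivariate fit needs of order $k_n^{1/4}$ patterns, and $o(\sqrt{k_n})$ patterns suffice in every fixed dimension.

## 6. Intermediate results and proofs of Theorems 4.1 and 4.2

The letter $K$ denotes a constant that may change at each occurrence. It depends only on $d$ unless stated otherwise.

We first place every $f_\tau$ between two nearby elements of one small linear space. Given a finite measure $\mu$ and a linear space $V$ of bounded measurable functions, put

$$\omega_V(f)=\inf\Big\{\int(g^+-g^-)\,d\mu:\ g^\pm\in V,\ g^-\le f\le g^+\text{ everywhere}\Big\}.$$

This quantity is subadditive and absolutely homogeneous in $f$, and it decreases when $V$ grows. If a positive measure $\mu'$ has the same integrals as $\mu$ on $V$, then

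$$\Big|\int f\,d\mu'-\int f\,d\mu\Big|\le\omega_V(f).\tag{6.1}$$

The first lemma uses dyadic boxes in the manner of Beck [6]. Its logarithmic factor involves only the ratio of the grid size to $p$. This is what will keep logarithms out of the final rate.

**Lemma 6.1.** *Let $1\le D\le d$ and let $\mu$ be a probability measure on $\{0,\dots,2^m-1\}^D$. Let $p,A\ge1$ be integers with $2^{mD}\le p2^A$, and let $\eta$ be the mass outside the $p$ heaviest points. There is a space $U$ with $\dim U\le KpA^D$ such that $\omega_U(1_B)\le KA^D\eta/p$ for every product of intervals $B$.*

**Proof.** A dyadic box has shape $j=(j_1,\dots,j_D)$ if its sides have lengths $2^{j_1},\dots,2^{j_D}$. There are $2^{mD-|j|}$ such boxes, where $|j|=\sum_ij_i$. An interval is a disjoint union of dyadic intervals, with at most two of each length. Hence $B$ is a disjoint union of dyadic boxes, with at most $2^D$ of each shape.

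Put in $U$ the indicators of all dyadic boxes with $|j|\ge A$. Their number is at most $p\sum_{h\ge A}(h+1)^{D-1}2^{A-h}\le KpA^D$.

At most $A^D$ shapes remain. For each of them, put in $U$ the indicators of the boxes that contain one of the $p$ heaviest points or have mass greater than $\eta/p$. There are at most $2p$ such boxes. Collect the other boxes of that shape greedily into at most $p+1$ groups of mass at most $2\eta/p$, and put the indicator of each group in $U$.

The indicator of a grouped box lies between zero and the indicator of its group. At most $2^DA^D$ grouped boxes occur in $B$, which proves the bound. □

**Lemma 6.2.** *Let $2\le r\le d$, let $\mu$ be a probability measure on $[0,1]^r$, and put $g_t(s)=2^{\min_i(s_i+t_i)}$. For every real $N\ge1$, there is a space $V$ with $\dim V\le KN$ and*

$$\sup_{t\in[0,1]^r}\omega_V(g_t)\le KN^{-r/(r-1)}.$$

*If the law of $(s_j-s_1)_{j\ge2}$ under $\mu$ is singular, the supremum is $o(N^{-r/(r-1)})$.*

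**Proof.** Put $D=r-1$ and let $m_0\ge0$ be the smallest integer with $2^{m_0D}\ge N$. Let $t^{(m)}$ be $t$ rounded down to the lattice $2^{-m}\mathbb Z^r$. Since $g_{t+c\mathbf1}=2^cg_t$, the functions $g_{t^{(m_0)}}$ span a space of dimension at most $(2^{m_0+1}+1)^D\le KN$. Put them and the constants in $V$.

Let $m=m_0+b$ with $1\le b\le b_1=\lceil2\log_2N\rceil$, and put $\delta=2^{-m}$. We pass from $t^{(m-1)}$ to $t^{(m)}$ by at most $r$ moves $v\mapsto v+\delta e_i$, where $v\in\delta\mathbb Z^r\cap[0,1]^r$. For $j\ne i$, write

$$s_j-s_i=\delta k_j(s)+x_j(s),\qquad k_j(s)\in\mathbb Z,\quad0\le x_j(s)<\delta,$$

and put $c_j=(v_i-v_j)/\delta\in\mathbb Z$. With $z=\min_{j\ne i}\{\delta(k_j-c_j)+x_j\}$, we have

$$g_{v+\delta e_i}(s)-g_v(s)=2^{s_i+v_i}\big(2^{\min(\delta,z)}-2^{\min(0,z)}\big).$$

This vanishes if $k_j<c_j$ for some $j$. Splitting the remaining cases according to the set $J=\{j\ne i:k_j=c_j\}$ gives

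$$g_{v+\delta e_i}(s)-g_v(s)=2^{v_i}\sum_J\psi_J(s)\,1\{k(s)\in B_J\}.\tag{6.2}$$

Here

$$\psi_J(s)=2^{s_i}\big(2^{\min_{j\in J}x_j(s)}-1\big),\qquad B_J=\{k:\ k_j=c_j\text{ for }j\in J,\ k_j>c_j\text{ otherwise}\},$$

and the minimum over $J=\emptyset$ is $\delta$. Note that $0\le\psi_J\le2\delta$, and that neither $\psi_J$ nor the map $k(\cdot)$ depends on $v$.

The vector $k(s)$ lies in a $D$-dimensional grid of side $2^{m+2}$. Apply Lemma 6.1 to its law, with $p=\lceil N2^{-b/2}\rceil$ and $A=5Db$. This is allowed because $2^{(m+2)D}\le N2^{(b+3)D}\le p2^A$. For every $i$ and $J$, add to $V$ the functions $\psi_J(s)u(k(s))$, $u\in U$. Since $b\le b_1$, we have $p\le KN2^{-b/2}$. The total dimension added over all $b$ is therefore at most $KN\sum_bb^D2^{-b/2}\le KN$.

Let $\eta_b\le1$ be the largest of the $r$ values of $\eta$ at level $b$. By (6.2),

$$\omega_V(g_{t^{(m)}}-g_{t^{(m-1)}})\le K\delta b^D\eta_b/p\le KN^{-1-1/D}b^D2^{-b/2}\eta_b.$$

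Moreover, $0\le g_t-g_{t^{(m_0+b_1)}}\le4N^{-2-1/D}$. Hence

$$\omega_V(g_t)\le KN^{-r/(r-1)}\Big(N^{-1}+\sum_{b\le b_1}b^D2^{-b/2}\eta_b\Big),$$

which proves the first assertion.

In the singular case, the law of $(s_j-s_i)_{j\ne i}$ is singular for every $i$. Up to an arbitrarily small mass, it is carried by a compact null set. Such a set meets $o(\delta^{-D})$ grid cells. For fixed $b$, the number $p$ has order $\delta^{-D}$, so $\eta_b\to0$ as $N\to\infty$. Dominated convergence completes the proof. □

**Proposition 6.1.** *Let $\mu$ be a measure on $\mathbb S$ of mass at most $d$. For every $N\ge1$, there is a space $V$ containing the coordinate functions such that $\dim V\le KN$ and*

$$\sup_{\tau\in[0,1]^d}\omega_V(f_\tau)\le KN^{-d/(d-1)}.$$

*If $\mu$ is singular, the supremum is $o(N^{-d/(d-1)})$.*

**Proof.** We use the identity

$$f_\tau(a)=\sum_{I\ne\emptyset}(-1)^{|I|-1}\min_{i\in I}\tau_ia_i.$$

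Put the coordinate functions in $V$. This takes care of the terms with $|I|=1$, and it puts the constants in $V$.

Fix $I$ with $r=|I|\ge2$. For $\kappa\in\{1,2,\dots\}^I$, let $\kappa^*=\max_i\kappa_i$ and

$$Q_\kappa=\{a\in\mathbb S:\ 2^{-\kappa_i}<a_i\le2^{1-\kappa_i}\text{ for }i\in I\}.$$

On $Q_\kappa$, write $a_i=2^{s_i-\kappa_i}$ with $s_i\in(0,1]$, and put $\sigma=\min_{i\in I}\tau_i2^{-\kappa_i}\le2^{-\kappa^*}$. If $\sigma=0$, the term indexed by $I$ vanishes. Otherwise,

$$\min_{i\in I}\tau_ia_i=\sigma g_t(s),\qquad t_i=\min\{1,\log_2(\tau_i2^{-\kappa_i}/\sigma)\}.$$

The truncation at $1$ does not change the minimum, because some $t_i$ equals zero.

When $2^{\kappa^*}\le N^3$, apply Lemma 6.2 with $N2^{-\kappa^*/3}$ in place of $N$ to the law of $s$ under the normalized restriction of $\mu$ to $Q_\kappa$. If $\mu(Q_\kappa)=0$, use any law. Extend the resulting functions by zero outside $Q_\kappa$ and add them to $V$. The dimensions sum to at most $KN\sum_\kappa2^{-\kappa^*/3}\le KN$. Since $r/(r-1)\le2$, the errors sum to at most

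$$K\sum_\kappa\mu(Q_\kappa)2^{-\kappa^*}2^{2\kappa^*/3}N^{-r/(r-1)}\le KN^{-r/(r-1)}.\tag{6.3}$$

Outside these cells, the term lies between $0$ and $2N^{-3}$. Summing over $I$ proves the first assertion.

Only (6.3) with $r=d$ can fail to be $o(N^{-d/(d-1)})$. The map $a\mapsto(\log_2(a_j/a_1))_{j\ge2}$ is a diffeomorphism on the open simplex. For singular $\mu$, the last part of Lemma 6.2 therefore applies on each cell of positive mass. Dominated convergence in (6.3) gives the second assertion. □

The next lemma handles large dimensions. It is a barrier argument in the spirit of [4, 16]. To our recollection, the idea of using volumes of convex bodies for this purpose is due to Reis and Rothvoss [17], who treat sums of absolute values of linear forms, with an extra logarithmic factor in the accuracy. We give a full proof and claim no priority for the lemma as a statement about seminorms.

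**Lemma 6.3.** *Let $h_1,\dots,h_m$ be piecewise linear seminorms on $\mathbb R^p$ with sum $h$. There is $x\in[-1,1]^m$, with at least $m/2$ coordinates in $\{-1,1\}$, such that*

$$\Big|\sum_jx_jh_j\Big|\le7\sqrt{p/m}\;h.$$

**Proof.** Passing to a quotient, we may assume that $h$ is a norm. For an even, homogeneous, piecewise linear function $\phi$, put

$$W(\phi)=\{y:\langle y,v\rangle\le\phi(v)\text{ for all }v\}.$$

Suppose that $\phi>0$ away from the origin. Then $P=W(\phi)$ is a polytope of positive volume $|P|$. Let $F_i$ be its facets and $\nu_i$ their outer unit normals. For a piecewise linear seminorm $g$, put $S_P(g)=\sum_i\mathrm{vol}_{p-1}(F_i)\,g(\nu_i)$. We claim that

$$|W(\phi+tg)|\ge|P|+tS_P(g)\qquad\text{for all }t\in\mathbb R.\tag{6.4}$$

Let $B=W(g)$, whose support function is $g$. For $t\ge0$, we have $W(\phi+tg)\supset P+tB$. By Minkowski's theorem ([19], Section 5.1), $|P+tB|$ is a polynomial in $t$ with nonnegative coefficients, beginning with $|P|+tS_P(g)$.

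For $t=-s<0$, we have $W(\phi-sg)=\{y:y+sB\subset P\}$. Choose $b_i\in B$ with $\langle b_i,\nu_i\rangle=g(\nu_i)$. If $y\in P\setminus W(\phi-sg)$, let $s'<s$ be the largest number with $y+s'B\subset P$. Then $y+s'b_i\in F_i$ for some $i$. Thus $y$ lies in one of the prisms $F_i-[0,s]b_i$, whose volumes sum to $sS_P(g)$. This proves (6.4).

Write $h_x=\sum_jx_jh_j$, $\eta=\sqrt{p/m}$ and $P_\pm=W(uh\pm h_x)$. On the set of $(u,x)$ with $x\in[-1,1]^m$ and $|h_x|<uh$ away from the origin, consider the continuous function

$$\Phi(u,x)=\ln\frac{|P_+|\,|P_-|}{|W(h)|^2}-\frac{2pu}{\eta}+8\eta^2\sum_jx_j^2.$$

Since $(P_++P_-)/2\subset uW(h)$, the Brunn–Minkowski inequality bounds the logarithm by $2p\ln u$. Therefore $\Phi(u,x)\ge\Phi(\eta,0)$ implies

$$u/\eta-\ln(u/\eta)\le5,\qquad\text{and hence}\qquad u\le7\eta.\tag{6.5}$$

On this superlevel set, the symmetric bodies $P_\pm$ are uniformly bounded and their volumes are bounded below. They therefore contain a fixed ball, so the superlevel set is compact. Let $(u,x)$ maximize $\Phi$. By (6.5), $|h_x|\le7\eta h$.

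Put $\alpha_j^\pm=S_{P_\pm}(h_j)/|P_\pm|\ge0$. Increasing $u$ slightly cannot increase $\Phi$. Hence (6.4) with $g=h$ gives

$$\sum_j(\alpha_j^++\alpha_j^-)\le2p/\eta=2m\eta.\tag{6.6}$$

If $|x_j|<1$, we may replace $x_j$ by $x_j+t$ for small $t$ of either sign. Then (6.4) with $g=h_j$ gives

$$\ln(1+t\alpha_j^+)+\ln(1-t\alpha_j^-)+8\eta^2(2x_jt+t^2)\le0.$$

Add the inequalities for $t$ and $-t$, divide by $t^2$ and let $t\to0$. We obtain $(\alpha_j^+)^2+(\alpha_j^-)^2\ge16\eta^2$, so $\alpha_j^++\alpha_j^-\ge4\eta$. By (6.6), this holds for at most $m/2$ indices. □

**Proposition 6.2.** *Let $\phi=\sum_{j\le m}\phi_j$ and $\tilde\phi=\sum_{j\le m}\tilde\phi_j$, where all the summands are max-linear. For every $L\ge1$, there are weights $\lambda_j\ge0$, at most $L$ of them nonzero, such that*

$$\Big|\sum_j\lambda_j\phi_j-\phi\Big|\le\varepsilon_0\phi,\qquad\Big|\sum_j\lambda_j\tilde\phi_j-\tilde\phi\Big|\le\varepsilon_0\tilde\phi.$$

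*Here $\varepsilon_0=\min\{KL^{-d/(d-1)},K_0\sqrt{d/L}\}$ and $K_0$ is an absolute constant.*

**Proof.** Zero weights give relative error one. For each of the two bounds, we may therefore assume that $L$ exceeds a suitable threshold: a constant depending on $d$ for the first, and an absolute multiple of $d$ for the second.

For the first bound, ignore the coordinates with $\phi(e_i)=0$, on which no $\phi_j$ depends, and rescale the others so that $\phi(e_i)=1$. Then $\phi(\tau)\ge\max_i\tau_i$. Write $\phi_j(\tau)=\int f_\tau\,d\mu_j$ with $\mu_j$ on $\mathbb S$. The measure $\mu=\sum_j\mu_j$ has mass at most $d$, so Proposition 6.1 gives a space $V$. Define $\tilde\mu_j$, $\tilde\mu$ and $\tilde V$ in the same way, with their own rescaling.

By Carathéodory's theorem for cones, there are nonnegative weights, at most $\dim V+\dim\tilde V\le KN$ of them nonzero, such that $\sum_j\lambda_j\mu_j$ agrees with $\mu$ on $V$ and $\sum_j\lambda_j\tilde\mu_j$ agrees with $\tilde\mu$ on $\tilde V$. Take $N=L/K$, and use (6.1) and homogeneity.

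For the second bound, apply Lemma 6.3 on $\mathbb R^{2d}$ to $h_j(\sigma,\tau)=\phi_j(|\sigma|)+\tilde\phi_j(|\tau|)$, with absolute values taken componentwise. After changing $x$ to $-x$ if necessary, the weights $1+x_j$ remove at least a quarter of the terms. The relative error is at most $7\sqrt{2d/m}$. Repeat with the reweighted terms until at most $L$ remain. The relative errors sum to at most

$$7\sqrt{2d/L}\,\sum_{i\ge0}(3/4)^{i/2}.$$

Their cumulative effect is thus at most $K_0\sqrt{d/L}$. Setting $\tau=0$ and then $\sigma=0$ gives the two inequalities. □

**Proof of Theorem 4.1(i).** In this proof, $K$ is absolute. The single pattern consisting of $q$ copies of $\mathbf1/q$ has $\theta_a=1/q$ and $\tilde\ell_a(\tau)=\max_i\tau_i$. For large $q$, it makes all the errors in (i) at most one. We may therefore assume that $\varepsilon_0\le1/8$.

Fix $0<\gamma\le\varepsilon_0$. Since $\tilde\ell(\tau)\ge\max_i\tau_i$, Proposition 2.1 gives a finite array of simple patterns whose two functions are within $\gamma\tilde\ell$ of $\ell$ and $\tilde\ell$. Apply Proposition 6.2 to the contributions of the patterns to (2.1), and multiply each pattern by its weight. At most $L$ simple patterns remain.

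For each $i$, the $i$th coordinates of all their terms now have a sum within $3\varepsilon_0$ of one. Divide them by that sum. By monotonicity and homogeneity, this changes both functions by factors between $(1+3\varepsilon_0)^{-1}$ and $(1-3\varepsilon_0)^{-1}$. The normalized array therefore satisfies

$$|\tilde\ell_a/\tilde\ell-1|\le K\varepsilon_0,\qquad|\theta_a-\theta|\le K(\varepsilon_0\theta+\gamma).$$

Take $\gamma=\varepsilon_0$, or $\gamma=\varepsilon_0\inf\theta$ for the last assertion. □

**Proof of Theorem 4.2.** For the first assertion, discretize the spectral measure $\mu$ and repeat the preceding proof with patterns of one term.

Next, we use the Richter–Tchakaloff theorem [5]: on a finite-dimensional space $V$ of integrable functions, a finite positive measure has the same integrals as some positive measure with at most $\dim V$ atoms. Take $V$ from Proposition 6.1. It contains the coordinate functions, so the atomic measure is again a spectral measure. The assertion for singular $\mu$ now follows from (6.1).

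Suppose that $\mu$ is not singular. For a cube $R=x+[0,\delta)^d\subset(0,\infty)^d$, put

$$\Delta_R\phi=-\sum_{v\in\{0,1\}^d}(-1)^{v_1+\dots+v_d}\phi(x+\delta v).$$

Since $f_\tau(a)=\int_0^\infty\big(1-\prod_i1\{a_i\tau_i\le u\}\big)\,du$, we have

$$\Delta_Rf_\cdot(a)=\mathrm{Leb}\{u>0:(u/a_1,\dots,u/a_d)\in R\},\tag{6.7}$$

which is zero if some $a_i=0$. Hence $\Delta_R\ell_0=\Lambda(R)$, where $\Lambda$ is the image of $\mu\otimes\mathrm{Leb}$ under $(a,u)\mapsto(u/a_i)_i$. This map is a diffeomorphism from the open simplex times $(0,\infty)$ onto $(0,\infty)^d$. The absolutely continuous part of $\Lambda$ therefore has a nonzero density $\lambda$.

Choose a compact cube $Q\subset(0,\infty)^d$ on which $\min(\lambda,1)$ has average $2c>0$, and divide it into $M^d$ equal cubes. At least $cM^d$ of them satisfy $\Lambda(R)\ge c|Q|M^{-d}$. The half-line in (6.7) increases in every coordinate, so it meets at most $dM$ of the small cubes.

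Let $\ell'$ be max-linear with at most $L$ factors, and take the smallest $M$ with $cM^d>dML$. Then one of the $cM^d$ cubes has $\Delta_R\ell'=0$. It follows that $2^d\sup_Q|\ell'-\ell_0|\ge c|Q|M^{-d}$. By homogeneity,

$$\sup_{[0,1]^d}|\ell'-\ell_0|\ge c(\ell_0)L^{-d/(d-1)}\tag{6.8}$$

for some $c(\ell_0)>0$. Since $\ell_0\le d$ on $[0,1]^d$, this proves the last assertion. □

To obtain lower bounds for $\theta$, we must rule out cancellation between the errors in its numerator and its denominator.

**Lemma 6.4.** *Let $\theta$ be given by (2.2), and suppose that $\ell_0(s,1,\dots,1)=s$ for some $s\ge1$. Put $\sigma=s+d-1$. Every normalized array satisfies*

$$\sup_{[0,1]^d}|\ell_a-\ell_0|\le\frac{3\sigma^2}{s}\,\|\theta_a-\theta\|.$$

**Proof.** Put $\varepsilon=\|\theta_a-\theta\|$ and $\tau^*=(s,1,\dots,1)$. Since $\theta(e_1)=1$ and $\theta(\tau^*)=s/\sigma$,

$$(1-\varepsilon)s\le\ell_a(se_1)\le\ell_a(\tau^*)\le(s/\sigma)\tilde\ell_a(\tau^*)+\varepsilon\sigma.$$

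Thus $\tilde\ell_a(\tau^*)\ge\sigma-2\varepsilon\sigma^2/s$. For $\tau\in[0,1]^d$, subadditivity gives $\tilde\ell_a(\tau^*)\le\tilde\ell_a(\tau)+\sigma-\sum_i\tau_i$. Therefore

$$0\le\sum_i\tau_i-\tilde\ell_a(\tau)\le2\varepsilon\sigma^2/s.$$

The result follows on comparing $\ell_a=\theta_a\tilde\ell_a$ with $\ell_0=\theta\sum_i\tau_i$. □

**Proof of Theorem 4.1(ii).** The function (4.1) has a spectral density and satisfies $\ell_0(3,1,\dots,1)=3$. Whatever the lengths of the patterns, $\ell_a$ is max-linear with at most $L$ factors. Combine Lemma 6.4 with (6.8). □

**Proof of Theorem 4.1(iii).** We reduce the problem to the fact that a sparse hypergraph cannot imitate a complete one; compare [2] for graphs. Here $K$ depends only on $r$. By (ii), we may assume that $d$ is large in terms of $r$.

Put $q=r+1$, $p=d-1$, $\mathcal I=\{2,\dots,d\}$ and $B=\binom{p-1}{q-1}$. Define the stable tail dependence function

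$$\ell_0(\tau)=\frac1B\sum_{T\subset\mathcal I,\ |T|=q}\max\Big\{\frac{q\tau_1}{p},\ \max_{i\in T}\tau_i\Big\},$$

and take $\theta$ from (2.2). Let $a$ be a normalized array of at most $L$ patterns and put $\varepsilon=\|\theta_a-\theta\|$. Lemma 6.4 with $s=p/q$ gives $|\ell_a-\ell_0|\le K\varepsilon p$ on $[0,1]^d$.

Let $m_l=\bigvee_ka_{l,k}$. For nonempty $T\subset\mathcal I$, put

$$c_T=\sum_l\mathrm{Leb}\big\{u>0:\{i\in\mathcal I:m_{l,i}>u\}=T\big\},\qquad\gamma_T=c_T-B^{-1}1\{|T|=q\}.$$

Then $\ell_a(\mathbf1_R)=\sum_{T\cap R\ne\emptyset}c_T$ for $R\subset\mathcal I$. In particular, $\sum_{T\ni i}c_T\le1$. The level sets of each $m_l$ are nested, so at most $L$ sets of size $q$ have $c_T>0$. Moreover,

$$\sum_{T\subset R}\gamma_T=(\ell_a-\ell_0)(\mathbf1_{\mathcal I})-(\ell_a-\ell_0)(\mathbf1_{\mathcal I\setminus R}).$$

The multi-affine polynomial $\sum_T\gamma_T\prod_{i\in T}y_i$ is thus bounded in absolute value by $K\varepsilon p$ on $\{0,1\}^{\mathcal I}$, and hence on $[0,1]^{\mathcal I}$. Combining its values at $\mathbf1/4$, $\mathbf1/2$ and $\mathbf1$ gives

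$$\sum_T\gamma_T\big(2^{-|T|}-2^{-q}\big)^2\le K\varepsilon p,\qquad\text{so that}\qquad\sum_{|T|\ne q}c_T\le K\varepsilon p.$$

Consequently, $\Gamma(y)=\sum_{|T|=q}\gamma_T\prod_{i\in T}y_i$ is also bounded by $K\varepsilon p$ on $[0,1]^{\mathcal I}$. From now on, all sets $T$ have size $q$.

By polarization, the symmetric $q$-linear form of $\Gamma$ is bounded by $K\varepsilon p$ for arguments in $[-1,1]^{\mathcal I}$. Use independent random signs in $q-1$ arguments and the maximizing signs in the last. Khintchine's inequality, applied $q-1$ times, gives Littlewood's mixed-norm bound

$$\sum_{i\in\mathcal I}\Big(\sum_{T\ni i}\gamma_T^2\Big)^{1/2}\le K\varepsilon p.\tag{6.9}$$

Let $s_i=\sum_{T\ni i}c_T\le1$, and let $k_i$ count the sets $T\ni i$ with $c_T>0$. We have

$$\sum_is_i=p+q\Gamma(\mathbf1)\ge p-K\varepsilon p,\qquad\sum_ik_i\le qL.$$

If $K\varepsilon>1/8$, the assertion follows from $L\ge d$. Otherwise, at least $p/4$ indices satisfy both $s_i\ge1/2$ and $k_i\le2qL/p$. Since $L\le d^r$ and $B$ has order $d^r$, these indices also satisfy $k_i\le B/4$ for large $d$. For each of them, the Cauchy–Schwarz inequality gives

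$$\Big(\sum_{T\ni i}\gamma_T^2\Big)^{1/2}\ge\frac{s_i-k_i/B}{\sqrt{k_i}}\ge\frac14\sqrt{\frac{p}{2qL}}.$$

Together with (6.9), this yields $\varepsilon\ge c'_r\sqrt{d/L}$. □

## 7. Discussion

We have determined the number of patterns needed in the Smith–Weissman approximation, up to constants, in fixed dimension and in large dimension. The two orders differ, and we have not located the transition between them. Doing so would require, in particular, the true dependence of $C_d$ on $d$.

The reduction to $L$ patterns at the rate $L^{-d/(d-1)}$ only requires a basic feasible solution of a finite linear system. We make no claim about the computational cost of Lemma 6.3 or of the minimization in Section 5, and the limit distribution of $\check\theta_n$ remains open. Finally, our approximations preserve the two extreme value limits in (1.2). They are not designed to preserve the order of events within a cluster.

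## Appendix A. Proof of Proposition 2.1

The distributional transform, with independent auxiliary randomization, gives a stationary sequence $(Y_t)$ with standard Pareto margins such that $X_{t,i}$ is the $(1-1/Y_{t,i})$-quantile of its marginal law. By (1.1), the events $\{X_{t,i}>u_{n,i}(\tau_i)\}$ and $\{Y_{t,i}>n/\tau_i\}$ differ by an event of probability $o(1/n)$.

Put $y_t=Y_t/n$, $m=\bigvee_{t\le n}y_t$ and $|y|=\max_iy_i$. Fix $\tau\in(0,\infty)^d$. By (1.2) and homogeneity, for $x>0$,

$$P(f_\tau(m)\le x)\to e^{-\ell(\tau)/x},\qquad nP(f_\tau(y_1)>x)\to\tilde\ell(\tau)/x.$$

It follows that, for $T>1$,

$$\begin{aligned}E[f_\tau(m);\,1<|m|\le T]&=\ell(\tau)\ln T+O(1),\\ \sum_{t\le n}E[f_\tau(y_t);\,1<|y_t|\le T]&=\tilde\ell(\tau)\ln T+O(1),\end{aligned}\tag{A.1}$$

where the upper limits of the absolute remainders as $n\to\infty$ are bounded uniformly in $T$. Indeed, this is immediate if the truncations use $f_\tau$ instead of $|\cdot|$. Choose $c$ with $c^{-1}|y|\le f_\tau(y)\le c|y|$. Changing the truncations only affects vectors with norm in $(1/c,c]$ or $(T/c,cT]$. These contribute $O(1)$, because $P(|m|>x)\le nP(|y_1|>x)\le d/x$.

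On the event $\{1<|m|\le T\}$, select for each coordinate the first time at which its maximum is attained. Outside this event, select no time. Let $A$ be the $d\times d$ matrix whose rows $A_k$ are the vectors $y_t$ at the distinct selected times, completed by zero rows. Define

$$\rho_{n,T}(\cdot)=\frac1{\ln T}E\big[|m|;\ 1<|m|\le T,\ A/|m|\in\cdot\,\big],$$

$$\nu_{n,T}(\cdot)=\frac1{\ln T}\sum_{t\le n}E\big[|y_t|;\ 1<|y_t|\le T,\ t\text{ not selected},\ y_t/|y_t|\in\cdot\,\big].$$

These measures live on compact sets. By (A.1) with $\tau=\mathbf1$, their masses remain bounded as $n\to\infty$ and then $T\to\infty$. The selected vectors with $|y_t|\le1$ contribute at most $d|\tau|$ to $\sum_kf_\tau(A_k)$. Taking weak limits along subsequences, first in $n$ and then in $T$, we obtain finite measures $\rho$ and $\nu$ such that, for all $\tau\in(0,\infty)^d$,

$$\ell(\tau)=\int f_\tau\Big(\bigvee_kA_k\Big)\rho(dA),\qquad\tilde\ell(\tau)=\int\sum_kf_\tau(A_k)\,\rho(dA)+\int f_\tau(w)\,\nu(dw).$$

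These formulas give the continuous extensions.

Now approximate $\rho$ and $\nu$ weakly by finitely supported measures. By equicontinuity, the integrals converge uniformly on $[0,1]^d$. An atom of $\rho$ of mass $\lambda$ at $A$ gives the simple pattern with terms $\lambda A_1,\dots,\lambda A_d$. For an atom of $\nu$ of mass $\lambda$ at $w$, use the simple pattern with $q$ terms equal to $\lambda w/q$. It contributes $\lambda f_\tau(w)$ to $\tilde\ell_a$ and $\lambda f_\tau(w)/q$ to $\ell_a$. Letting $q\to\infty$ completes the proof. □

## References

[1] Aistleitner, C., Bilyk, D. and Nikolov, A. (2018). Tusnády's problem, the transference principle, and non-uniform QMC sampling. In *Monte Carlo and Quasi-Monte Carlo Methods 2016*. Springer.

[2] Alon, N. (1997). On the edge-expansion of graphs. *Combin. Probab. Comput.* **6** 145–152.

[3] Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. *Stochastic Process. Appl.* **119** 1055–1080.

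[4] Batson, J., Spielman, D.A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41** 1704–1721.

[5] Bayer, C. and Teichmann, J. (2006). The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* **134** 3035–3040.

[6] Beck, J. (1981). Balanced two-colorings of finite sets in the square I. *Combinatorica* **1** 327–335.

[7] Bourgain, J., Lindenstrauss, J. and Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Math.* **162** 73–141.

[8] Deheuvels, P. (1983). Point processes and multivariate extreme values. *J. Multivariate Anal.* **13** 257–272.

[9] Ehlert, A. and Schlather, M. (2008). Capturing the multivariate extremal index: bounds and interconnections. *Extremes* **11** 353–377.

[10] Ferreira, H. and Ferreira, M. (2020). Dissecting the multivariate extremal index and tail dependence. *REVSTAT* **18** 501–520.

[11] Fougères, A.-L., Mercadier, C. and Nolan, J.P. (2013). Dense classes of multivariate extreme value distributions. *J. Multivariate Anal.* **116** 109–129.

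[12] Jambulapati, A., Lee, J.R., Liu, Y.P. and Sidford, A. (2023). Sparsifying sums of norms. In *Proc. 64th IEEE Symposium on Foundations of Computer Science*.

[13] Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.* **177** 55–73.

[14] Molchanov, I. (2008). Convex geometry of max-stable distributions. *Extremes* **11** 235–259.

[15] Nandagopalan, S. (1994). On the multivariate extremal index. *J. Res. Natl. Inst. Stand. Technol.* **99** 543–550.

[16] Pesenti, L. and Vladu, A. (2023). Discrepancy minimization via regularization. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

[17] Reis, V. and Rothvoss, T. (2026). Linear-size $\ell_1$ sparsifiers. Preprint (cited from memory).

[18] Robert, C.Y. (2008). Estimating the multivariate extremal index function. *Bernoulli* **14** 1027–1064.

[19] Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press.

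[20] Siegel, J.W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. Preprint.

[21] Smith, R.L. and Weissman, I. (1996). Characterization and estimation of the multivariate extremal index. Technical report, Univ. North Carolina.
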